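# The smallest Hilbert space geometry under GUE perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an $N\times N$ Hamiltonian $H_0$ is perturbed by two independent GUE matrices, the quantum geometric tensor, averaged over eigenstates and over the ensemble, turns the plane of couplings into a curved surface. Sharipov et al. found a hemisphere of radius $\sqrt{(N-1)/2}$ when $H_0$ is also a GUE matrix. We prove that this is essentially the smallest surface possible. No $H_0$ with nondegenerate spectrum shortens any distance by more than an absolute constant, or reduces the area by more than a fraction $O(N^{-5/9})$. The distance bound has the optimal order: for large $N$, levels placed at Hermite zeros shorten the geodesic radius by a positive constant. The minimal area or radius is approached only if the density of states of $H_0$ becomes semicircular. Chaos is not required, since independent semicircle-distributed levels reproduce all distances on the hemisphere to within $O(\ln N)$.

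***Introduction.*** The quantum geometric tensor (QGT) measures how fast eigenstates move when the couplings of a Hamiltonian are varied [1], and its size is a sensitive probe of chaos [2]. Its distribution at a single point of parameter space has been studied in detail for the Gaussian ensembles [3–5].

Sharipov, Tiutiakina, Gorsky, Gritsev and Polkovnikov [6] considered instead the shape of the whole parameter space. They perturbed a matrix $H_0$ in two directions drawn from the Gaussian Unitary Ensemble (GUE). For $H_0$ also drawn from the GUE, they obtained an exact hemisphere. A diagonal $H_0$ with independent Gaussian entries gives the Rosenzweig–Porter model, where they found a conical tip, analytically for $N=2$ and numerically for larger $N$. In the non-ergodic extended phase of that model [7, 8], their numerics show GUE scaling with different prefactors. Later work treated $\beta$-ensembles [9] and the Russian Doll model [10]. These results concern particular ensembles, and they leave open whether another $H_0$ could give a smaller geometry than the fully chaotic one.

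The closest general results come from information theory. The statement that the hemisphere is locally the smallest geometry has the form of Stam's inequality [11], with $\sum_{m\ne n}(E_n-E_m)^{-2}$ in the role of Fisher information. Voiculescu proved a free version for limiting spectral densities [12]. Garza-Vargas, Srivastava and Stier proved an exact version at finite $N$, in which the sum is evaluated on the zeros of an *averaged characteristic polynomial* [13]. The QGT involves the *average of the sum over the actual levels*, to which fluctuations of neighbouring spacings contribute at leading order. Neither theorem controls this quantity, and we shall see that the exact inequality is false for it.

In this Letter we prove the inequality with an error term that is uniform over all nondegenerate $H_0$. It determines the least possible geodesic radius up to an additive constant. We then show that a constant loss does occur, give an integrable model that attains the bound to leading order, and identify the only density of states for which this can happen. The proofs are in the Supplemental Material.

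***Quantum Geometric Tensor.*** Let $N\ge2$ and
$$
H=H_0+rV,\qquad V=\cos\phi\,H_x+\sin\phi\,H_y, \tag{1}
$$
where $H_x,H_y$ are independent GUE matrices with density proportional to $e^{-\frac N2\operatorname{Tr}H_a^2}$. We call a Hermitian matrix $H_0$ *admissible* if it is independent of $(H_x,H_y)$ and its spectrum is almost surely nondegenerate. It may be deterministic or random, and nothing else is assumed. Some such condition is needed, because the surface collapses to a circle when $H_0=0$.

The averaged QGT of Ref. [6] is
$$
G_{\alpha\beta}=\frac1N\,\mathbb E\sum_{m\ne n}\frac{\langle n|\partial_\alpha H|m\rangle\langle m|\partial_\beta H|n\rangle}{(E_n-E_m)^2}. \tag{2}
$$
It defines a rotationally symmetric metric $ds^2=G_{rr}dr^2+G_{\phi\phi}d\phi^2$ on $r>0$. We write $d$ for its distance function. Its geodesic radius and area are
$$
\ell=\int_0^\infty\sqrt{G_{rr}}\,dr,\qquad \mathcal A=2\pi\int_0^\infty\sqrt{G_{rr}G_{\phi\phi}}\,dr. \tag{3}
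$$
For $H_0$ drawn from the same GUE, Ref. [6] gives
$$
G^{\rm ch}_{rr}=\frac{R_0^2}{(1+r^2)^2},\qquad G^{\rm ch}_{\phi\phi}=\frac{R_0^2r^2}{1+r^2},\qquad R_0=\sqrt{\frac{N-1}2}. \tag{4}
$$
This is a hemisphere, with $\ell=\pi R_0/2$ and $\mathcal A=2\pi R_0^2$.

For every admissible $H_0$, the component $G_{\phi\phi}$ increases strictly from $0$ to $R_0^2$ (Appendix A). We can therefore replace $r$ by a polar angle $\theta\in(0,\pi/2)$ such that
$$
ds^2=R_0^2\left(\frac{d\theta^2}{q(\theta)}+\sin^2\theta\,d\phi^2\right). \tag{5}
$$
The hemisphere is the case $q\equiv1$, and $d_{\rm ch}$ denotes its distance function in these coordinates. Both $\theta$ and $q$ obey sum rules with no energy denominators:
$$
\cos^2\theta=N\,\overline{|V_{mn}|^2},\qquad q=1+\Big(1-\frac{\mathcal K}{2}\Big)\cot^2\theta,\qquad \mathcal K=\frac{\overline{|V_{mn}|^4}}{\big(\overline{|V_{mn}|^2}\big)^2}. \tag{6}
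$$
Here $V_{mn}=\langle m|V|n\rangle$, and the bar averages over the ensemble and over all pairs $m\ne n$. Thus the surface is a hemisphere exactly when the kurtosis $\mathcal K$ has its complex Gaussian value $2$ at every $r$.

***Geometry of an Arbitrary Hamiltonian.*** The metrics (5) all fill the same boundary circle, of length $2\pi R_0$. Our main result says that none of them is appreciably smaller than the hemisphere.

**Theorem 1.** *For every $N\ge2$, every admissible $H_0$ and every $\theta\in(0,\pi/2)$,*
$$
q(\theta)\le1+\min\left(\frac3\rho,\frac{16}{\rho^{10/9}}\right),\qquad \rho=R_0\tan\theta. \tag{7}
$$
*Consequently*
$$
\ell\ge\frac\pi2R_0-37,\qquad d\ge d_{\rm ch}-74,\qquad \mathcal A\ge2\pi R_0^2-\pi\min\big(3R_0,\,18R_0^{8/9}\big). \tag{8}
$$

By (6), we need a lower bound on $\mathcal K$ that stays accurate when $\theta$ is small. It must also hold for spectra with gaps, outliers and clusters on arbitrarily many scales.

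We obtain it by conditioning on the spectrum of $H$. Rotations of two levels control the pairs that are far apart. Rotations that mix two close levels $j,l$ are approximate symmetries, and they relate $|V_{ij}|^4$ to $|V_{ij}|^2|V_{il}|^2$. Summing over a block of close levels then produces a perfect square, up to small errors (Appendix B). This second step raises the exponent in (7) above $1$, which makes the loss of length independent of $N$.

***Geometry of a Rigid Spectrum.*** A spectrum more rigid than that of the GUE does improve on the hemisphere.

**Theorem 2.** *Let the eigenvalues of $H_0$ be the zeros of the Hermite polynomial $\mathrm{He}_N$. There is an absolute constant $c>0$ such that $\ell\le\pi R_0/2-c$ for all sufficiently large $N$. Hence, for these $N$,*
$$
c\le\frac\pi2R_0-\inf_{H_0\ \text{admissible}}\ell\le37. \tag{9}
$$

In particular, the exact Stam inequality $q\le1$ fails, and the constants in the first two bounds of (8) cannot be replaced by $o(1)$.

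***Geometry of Integrable Models.*** The lower bound is attained to leading order even when $H_0$ has no level repulsion.

**Theorem 3.** *Let $H_0$ be diagonal, with independent entries of density $\sqrt{4-E^2}/2\pi$ on $[-2,2]$. There is an absolute constant $C$ such that*
$$
\Big|\ell-\frac\pi2R_0\Big|\le C\ln N,\qquad \sup|d-d_{\rm ch}|\le C\ln N,\qquad \mathcal A\le2\pi R_0^2+C\ln N. \tag{10}
$$
*Moreover, if $r_N$ is bounded and $Nr_N^2/\ln N\to\infty$, then*
$$
\frac{G_{\phi\phi}(r_N)}{G^{\rm ch}_{\phi\phi}(r_N)}\to1,\qquad \frac1{r_N}\int_{r_N}^{2r_N}\left|\frac{G_{rr}}{G^{\rm ch}_{rr}}-1\right|dr\to0. \tag{11}
$$

With $r=N^{(1-\gamma)/2}$, Eq. (11) covers the whole range $1<\gamma<2$ associated with the non-ergodic extended phase [7], together with the ergodic transition at $\gamma=1$. The difference of prefactors seen in Ref. [6] therefore disappears when the Gaussian distribution of the diagonal entries is replaced by a semicircular one. This is compatible with a conical tip, since (11) says nothing about $r\lesssim N^{-1/2}$.

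No other density of states reaches the bound. Let $\delta_N$ be the infimum of the Kolmogorov distances from the empirical eigenvalue distribution of $H_0$ to semicircle laws of arbitrary centre and width.

**Theorem 4.** *Consider admissible Hamiltonians along a sequence $N\to\infty$. If $\mathcal A/(2\pi R_0^2)\to1$ or $\ell/(\pi R_0/2)\to1$, then $\delta_N\to0$ in probability.*

For the Gaussian diagonal model of Ref. [6], both ratios thus have lower limit strictly greater than $1$. Its surface as a whole remains larger than the hemisphere by a fixed fraction.

***Conclusions and Outlook.*** Among nondegenerate Hamiltonians with GUE perturbations, the hemisphere minimizes the distances of the averaged metric up to an additive constant, and its area to leading order. Near-minimality forces a semicircular density of states, but it does not force level repulsion. A nearly hemispherical surface is therefore not by itself evidence of chaos in $H_0$.

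We have not determined the best constant in (9), whether Hermite zeros attain it, or the true order of the largest area deficit. The proofs use the unitary invariance of the perturbation throughout, so local perturbations would need a different argument.

### References

1. J. P. Provost and G. Vallee, Riemannian structure on manifolds of quantum states, Commun. Math. Phys. **76**, 289 (1980).
2. M. Pandey, P. W. Claeys, D. K. Campbell, A. Polkovnikov and D. Sels, Adiabatic eigenstate deformations as a sensitive probe for quantum chaos, Phys. Rev. X **10**, 041017 (2020).
3. P. Sierant, A. Maksymov, M. Kuś and J. Zakrzewski, Fidelity susceptibility in Gaussian random ensembles, arXiv:1812.04853.
4. M. V. Berry and P. Shukla, Quantum metric statistics for random-matrix families, J. Phys. A **53**, 275202 (2020).
5. A.-G. Penner, F. von Oppen, G. Zaránd and M. R. Zirnbauer, Hilbert-space geometry of random-matrix eigenstates, arXiv:2011.03557.
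6. R. Sharipov, A. Tiutiakina, A. Gorsky, V. Gritsev and A. Polkovnikov, Hilbert space geometry and quantum chaos, arXiv:2411.11968.
7. V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, A random matrix model with localization and ergodic transitions, New J. Phys. **17**, 122002 (2015).
8. M. A. Skvortsov, M. Amini and V. E. Kravtsov, Sensitivity of (multi)fractal eigenstates to a perturbation of the Hamiltonian, Phys. Rev. B **106**, 054208 (2022).
9. A. Gill, K.-Y. Kim, K. Pal and K. Pal, Geometry of quantum states in random matrix ensembles and the chaos-integrability transition, arXiv:2507.13067.
10. A. Gorsky and I. Liubimov, Theta-term in Russian Doll Model: phase structure, quantum metric and BPS multifractality, arXiv:2510.20758.
11. A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, Inform. Control **2**, 101 (1959).
12. D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory V, Invent. Math. **132**, 189 (1998).
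13. J. Garza-Vargas, N. Srivastava and Z. Stier, Finite free information inequalities, arXiv:2602.15822.
14. G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).
15. M. Struwe, On the evolution of harmonic maps in higher dimensions, J. Differential Geom. **28**, 485 (1988).
16. G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, 1975), §§6.7 and 6.71.

---

# Supplemental Material

Below, $\sum'$ denotes a sum over ordered pairs $i\ne j$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## Appendix A: Sum rules for the metric

### 1. Notation

Put $t=r^2$, $A=\sqrt NH_0$, $Z=\sqrt NV$ and $Y=A+\sqrt t\,Z$. The density of $Z$ is proportional to $e^{-\operatorname{Tr}Z^2/2}$. Let $\lambda_i$ be the eigenvalues of $Y$, and let $\lambda_{ij}=\lambda_i-\lambda_j$. All matrix elements are taken in the eigenbasis of $Y$.

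Since $\partial_\phi V$ is an independent copy of $V$, Eq. (2) gives $G_{r\phi}=0$ and
$$
F(t):=G_{\phi\phi}=\frac{tS}{N},\qquad S:=\mathbb E{\sum}'\frac1{\lambda_{ij}^2},\qquad G_{rr}=\frac1N\mathbb E{\sum}'\frac{|Z_{ij}|^2}{\lambda_{ij}^2}. \tag{A1}
$$
Define
$$
\kappa=\frac{1}{N(N-1)}\,\mathbb E{\sum}'|Z_{ij}|^2 .
$$
Both $\kappa$ and $G_{rr}$ are positive, because $[A,Z]\ne0$ almost surely. The eigenprojections of $Y$ tend to those of $A$ as $t\to0$, by nondegeneracy, and to those of $Z$ as $t\to\infty$. Dominated convergence gives $\kappa\to1$ and $\kappa\to0$, respectively.

For now we assume that $\|A\|$ is a bounded random variable. This assumption is removed at the end of Appendix B. Conjugating $A$ by an independent Haar unitary changes none of the quantities above, so we also take its law to be unitarily invariant.

Let $p(\lambda)$ be the density of $Y$ evaluated at $\Lambda=\operatorname{diag}(\lambda)$. It is proportional to $\mathbb E_A\,e^{-\operatorname{Tr}(\Lambda-A)^2/2t}$. It is smooth and positive, and it has Gaussian decay together with all its derivatives. Set
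$$
\Delta=\prod_{i<j}\lambda_{ij},\qquad s_i=\partial_i\ln p,\qquad v_i=\partial_i\ln|\Delta|=\sum_{j\ne i}\frac1{\lambda_{ij}} .
$$
By Weyl's integration formula [14], the eigenvalue density is a $t$-independent multiple of $\Delta^2p$. The matrix heat equation becomes
$$
\partial_t(\Delta^2p)=\tfrac12\operatorname{div}(\Delta^2\nabla p). \tag{A2}
$$

Write $\langle\cdot\rangle$ for expectation conditional on $\lambda$, and introduce
$$
x_i=\lambda_i\sqrt{\kappa/t},\qquad x_{ij}=x_i-x_j,\qquad B=A/\sqrt{\kappa t},
$$
$$
X_{ij}=|B_{ij}|^2=|Z_{ij}|^2/\kappa\quad(i\ne j),\qquad k_{ij}=\langle X_{ij}\rangle,\qquad m_i=\langle B_{ii}\rangle .
$$
By definition, $\mathbb E\sum'X_{ij}=N(N-1)$. By Bayes' formula, the conditional law of $B$ is proportional to
$$
e^{\sum_i x_iB_{ii}}\,\nu(dB), \tag{A3}
$$
where $\nu$ is unitarily invariant and compactly supported. Finally, let
$$
Q(X)=1-2X+\tfrac12X^2 .
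$$
This function is convex and satisfies $Q\ge-1$.

### 2. Rotations of two levels

Write the $(i,j)$ block of $B$ as $b_0+\vec b\cdot\vec\sigma$. Then $B_{ii}-B_{jj}=2b_3$ and $X_{ij}=b_1^2+b_2^2$. By (A3), the law of $\vec b$ is a rotation-invariant measure multiplied by $e^{x_{ij}b_3}$. An infinitesimal rotation therefore gives
$$
\big\langle(b_3\partial_{b_1}-b_1\partial_{b_3})f\big\rangle=x_{ij}\langle b_1f\rangle
$$
for every polynomial $f$. Taking $f=b_1$, $b_1b_3$ and $b_1^3$, we obtain
$$
\langle b_3\rangle=x_{ij}\langle b_1^2\rangle,\qquad \langle b_3^2-b_1^2\rangle=x_{ij}\langle b_1^2b_3\rangle=\tfrac13x_{ij}^2\langle b_1^4\rangle .
$$
Symmetry about the third axis gives $\langle b_1^2\rangle=k_{ij}/2$ and $\langle b_1^4\rangle=\frac38\langle X_{ij}^2\rangle$. Hence, for every $\beta>0$,
$$
m_i-m_j=x_{ij}k_{ij}, \tag{A4}
$$
$$
\big\langle(B_{ii}-B_{jj}-x_{ij}/\beta)^2\big\rangle=2k_{ij}+\frac{x_{ij}^2}{\beta^2}\langle Q(\beta X_{ij})\rangle. \tag{A5}
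$$

Let $\partial_{ij}=\partial_i-\partial_j$. Differentiating the Gaussian mixture $p$ gives the usual Tweedie formulas
$$
s_i=-\frac{\langle Z_{ii}\rangle}{\sqrt t},\qquad \frac{\partial_{ij}^2p}{p}=\frac{\langle(Z_{ii}-Z_{jj})^2\rangle-2}{t}.
$$
We have $Z_{ii}-Z_{jj}=-\sqrt\kappa\,(B_{ii}-B_{jj}-x_{ij}/\kappa)$. Thus (A4), and (A5) with $\beta=\kappa$, imply
$$
h_{ij}:=\frac{s_i-s_j}{\lambda_{ij}}=\frac{\kappa k_{ij}-1}{t},\qquad \frac{\partial_{ij}^2p}{p\,\lambda_{ij}^2}=\frac{2h_{ij}}{\lambda_{ij}^2}+\frac{\langle Q(\kappa X_{ij})\rangle}{t^2}. \tag{A6}
$$

### 3. Integration over the levels

For smooth functions $f_1,\dots,f_N$ of $\lambda$, put $\xi_i=\sum_{j\ne i}(f_i-f_j)/\lambda_{ij}^2$. The field $\Delta^2\xi$ is smooth, and
$$
\operatorname{div}(\Delta^2\xi)=\frac{\Delta^2}2{\sum}'\frac{\partial_{ij}(f_i-f_j)}{\lambda_{ij}^2}. \tag{A7}
$$
To check this, expand $\operatorname{div}\xi+2v\cdot\xi$. The terms $(f_i-f_j)/\lambda_{ij}^3$ cancel. After symmetrization in $i,j$, the terms with three distinct indices give
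$$
2\sum_{i,j,l}\frac{f_i-f_j}{\lambda_{ij}^2\lambda_{il}}=\sum_{i,j,l}\frac{f_i-f_j}{\lambda_{ij}\lambda_{jl}\lambda_{li}}=0,
$$
because the last denominator is cyclically invariant. For $f_i=\lambda_i$, the same cancellation shows that $|v|^2=\sum'\lambda_{ij}^{-2}$.

Integrate (A7), first with $f_i=\lambda_ip$ and then with $f_i=\partial_ip$. Using (A6), we find
$$
\mathbb E{\sum}'h_{ij}=-2S,\qquad -2t^2\,\mathbb E{\sum}'\frac{h_{ij}}{\lambda_{ij}^2}=\mathbb E{\sum}'Q(\kappa X_{ij}). \tag{A8}
$$
Next, (A2) gives $\frac d{dt}\mathbb EW=-\frac12\mathbb E[s\cdot\nabla W]$ for $W=\sum'\lambda_{ij}^{-2}$ and for $W=\ln|\Delta|$. There are no boundary terms, since $\Delta^2W$ is $C^1$ in both cases. Therefore
$$
S'=\mathbb E{\sum}'\frac{h_{ij}}{\lambda_{ij}^2}=\frac{NG_{rr}-S}{t},\qquad \frac d{dt}\mathbb E\ln|\Delta|=\frac S2. \tag{A9}
$$
The first identities in (A8) and (A9) say that
$$
F=R_0^2(1-\kappa),\qquad G_{rr}=F'. \tag{A10}
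$$
The second relation agrees with the closed forms in Ref. [6], and it has the form of Struwe's monotonicity identity for harmonic maps [15].

It follows that $F$ increases strictly from $0$ to $R_0^2$. Writing $F=R_0^2\sin^2\theta$ gives (5), with
$$
\kappa=\cos^2\theta,\qquad q=\frac{tF'}{F\kappa},\qquad \rho^2=\frac F\kappa .
$$
The second identity in (A8) now reads $2N(F-tF')=\mathbb E\sum'Q(\kappa X_{ij})$. Substitute
$$
Q(\kappa X)=\kappa^2Q(X)+(1-\kappa)^2-2\kappa(1-\kappa)(X-1).
$$
The last term averages to zero, and we obtain
$$
2N\rho^2(1-q)=\mathbb E{\sum}'Q(X_{ij}). \tag{A11}
$$
This proves (6).

We record two further consequences. The first follows from $\mathbb E\operatorname{Tr}Z^2=N^2$ and (A10). The second uses $\mathbb E[s\cdot v]=-S=-\mathbb E|v|^2$ and Jensen's inequality:
$$
\mathbb E\sum_iZ_{ii}^2=N(2F+1),\qquad \mathbb E|s+2v|^2=\mathbb E|s|^2\le\frac{N(2F+1)}t. \tag{A12}
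$$

## Appendix B: Lower bound on the kurtosis

### 1. Counting close pairs

For every $L>0$,
$$
\mathbb E{\sum}'\min(L^{-2},x_{ij}^{-2})\le\frac{2\sqrt2\,N\rho}{L}. \tag{B1}
$$
To prove this, order the levels and put $W=\sum_i(x_{i+1}-x_i)^{-2}$. Then $\mathbb EW\le\frac12\mathbb E\sum'x_{ij}^{-2}=N\rho^2/2$. By convexity,
$$
(x_{i+n}-x_i)^{-2}\le n^{-3}\sum_{l=i}^{i+n-1}(x_{l+1}-x_l)^{-2},
$$
so $\sum_i(x_{i+n}-x_i)^{-2}\le W/n^2$. The sum in (B1) is therefore at most
$$
2\int_0^\infty\min(N/L^2,W/n^2)\,dn=4\sqrt{NW}/L .
$$
Jensen's inequality gives (B1).

### 2. Two levels

Write $k=k_{ij}$ and $w=x_{ij}^{-2}$. Convexity of $Q$ gives
$$
\langle Q(X_{ij})\rangle\ge Q(k)=(k-1)^2-k^2/2 .
$$
Jensen's inequality in (A5) with $\beta=1$, together with (A4), gives
$$
\langle Q(X_{ij})\rangle\ge(k-1)^2-2kw .
$$
Maximizing over $k$ shows that $k^2/2-\frac34(k-1)^2\le\frac32$. It also shows that $2kw-\frac34(k-1)^2\le2w+\frac43w^2$, which is at most $3w$ when $w\le\frac12$. Hence
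$$
\langle Q(X_{ij})\rangle\ge\tfrac14(k_{ij}-1)^2-3\min\big(\tfrac12,x_{ij}^{-2}\big). \tag{B2}
$$
Combining (A11), (B2) and (B1) with $L=\sqrt2$, we get
$$
2N\rho^2(q-1)+\tfrac14\,\mathbb E{\sum}'(k_{ij}-1)^2\le6N\rho. \tag{B3}
$$
In particular, $q\le1+3/\rho$.

### 3. Three levels

For $M\ge2$, define
$$
\chi(X)=\min(X,M)-1,\qquad \Psi(X,X')=\tfrac12Q(X)+\tfrac12Q(X')-\chi(X)\chi(X').
$$
For nonnegative arguments, $|\chi|\le M-1$ and $\Psi\ge-M^2$. We claim that, for distinct $i,j,l$,
$$
\langle\Psi(X_{ij},X_{il})\rangle\ge-\frac4{3M}-\frac{M^2}{2}x_{jl}^2k_{jl}. \tag{B4}
$$

Let $b=(B_{jj}-B_{ll})/2$. Write the law (A3) as $\mathcal Z^{-1}e^{x_{jl}b}\nu'$, where $\nu'$ is a probability measure invariant under $SU(2)$ acting on the indices $j,l$. Abbreviate $X=X_{ij}$ and $X'=X_{il}$.

Under $\nu'$, given $U=X+X'$, the vector $(B_{ij},B_{il})$ is uniform on a sphere in $\mathbb C^2$. Thus $X'$ is uniform on $[0,U]$. Since $X-1=\chi(X)+(X-M)_+$, we have
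$$
\Psi\ge\Big[\tfrac14(X^2+X'^2)-XX'\Big]+(X-M)_+\chi(X')+(X'-M)_+\chi(X).
$$
At fixed $U$, the bracket has mean $U^2/6-U^2/6=0$. The remaining terms vanish if $U\le M$. If $U>M$, their mean is
$$
\frac2U\int_0^{U-M}(U-M-y)\,\chi(y)\,dy .
$$
The derivative of this integral with respect to $U$ is $\int_0^{U-M}\chi$, which changes from negative to positive at $U-M=2$. At that point the integral equals $-2/3$. Therefore
$$
\int\Psi\,d\nu'\ge-\frac4{3M}.
$$

Exchanging $j$ and $l$ preserves $\nu'$ and $\Psi$, and reverses the sign of $b$. Since $\Psi+M^2\ge0$, it follows that
$$
\langle\Psi+M^2\rangle=\frac1{\mathcal Z}\int(\Psi+M^2)\cosh(x_{jl}b)\,d\nu'\ge\frac1{\mathcal Z}\Big(M^2-\frac4{3M}\Big).
$$
Finally, (A4) gives $\mathcal Z^{-1}=\langle e^{-x_{jl}b}\rangle\ge1-\frac12x_{jl}^2k_{jl}$. This proves (B4).

### 4. Summation over blocks

Fix $\lambda$, an index $i$ and a number $L\ge\sqrt2$. Take $M=L^2$, and let
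$$
J=\{j\ne i:\ |x_{ij}|\le L,\ k_{ij}\le4\}.
$$
Put $z_j=x_j+m_j$. By (A4), $z_j-z_l=x_{jl}(1+k_{jl})$. Hence $|z_j-z_i|\le5L$ for $j\in J$.

We can therefore partition $J$ into at most $11L^4$ blocks, on each of which $z$ varies by at most $L^{-3}$. The partition is determined by $\lambda$. For distinct $j,l$ in the same block,
$$
x_{jl}^2k_{jl}\le\tfrac14(z_j-z_l)^2\le\tfrac14L^{-6},
$$
so (B4) gives $\langle\Psi(X_{ij},X_{il})\rangle\ge-3L^{-2}$.

In a block with $n\ge2$ elements,
$$
(n-1)\sum_jQ(X_{ij})=\sum_{j\ne l}\Psi(X_{ij},X_{il})+\Big(\sum_j\chi(X_{ij})\Big)^2-\sum_j\chi(X_{ij})^2 .
$$
Dropping the square and averaging yields
$$
\sum_j\langle Q(X_{ij})\rangle\ge-3nL^{-2}-2L^4 .
$$
This also holds for $n=1$, because $Q\ge-1$.

It remains to treat the indices $j\ne i$ outside $J$. If $k_{ij}>4$, then $\langle Q(X_{ij})\rangle\ge Q(k_{ij})>0$. If $|x_{ij}|>L$, then (B2) gives $\langle Q(X_{ij})\rangle\ge-3x_{ij}^{-2}$. Altogether,
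$$
\sum_{j\ne i}\langle Q(X_{ij})\rangle\ge-22L^8-3\sum_{j\ne i}\min(L^{-2},x_{ij}^{-2}).
$$
Sum over $i$, average over $\lambda$, and use (A11) and (B1):
$$
\rho^2(q-1)\le11L^8+3\sqrt2\,\rho/L .
$$
If $\rho\ge2^{9/2}$, choose $L=\rho^{1/9}$ to obtain $q-1\le16\rho^{-10/9}$. If $\rho<2^{9/2}$, the same bound follows from $q-1\le3/\rho$. This proves (7) for bounded $A$.

### 5. Unbounded ensembles

For each fixed $A$, Eq. (A11) and $Q\ge-1$ give $q\le1/\sin^2\theta$. Hence both $F$ and $tF'$ lie in $(0,R_0^2]$, uniformly in $A$. For a general admissible law, the quantities in (A1) are averages of their values at fixed $A$. Dominated convergence shows that $F$ is $C^1$ and that (A10) still holds.

Now condition on $\|A\|\le n$ and let $n\to\infty$. The values of $F$ and $F'$ converge, as do the moments in (6), which are dominated by moments of $\|Z\|$. Thus (5)–(7) hold for every admissible $H_0$.

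## Appendix C: Distances and area

Define
$$
\ell_\pm=R_0\int_0^{\pi/2}(q^{-1/2}-1)_\pm\,d\theta,
$$
so that $\ell=\pi R_0/2+\ell_+-\ell_-$. We use (7), the inequality $1-(1+\varepsilon)^{-1/2}\le\min(1,\varepsilon/2)$, and $R_0\,d\theta\le d\rho$. They give
$$
\ell_-\le\int_0^\infty\min\Big(1,\frac3{2\rho},\frac8{\rho^{10/9}}\Big)d\rho=15+\frac32\Big(9\ln\frac{16}3-\ln\frac32\Big)<37. \tag{C1}
$$

To compare distances, take any path and mark a point where $\theta$ is smallest. On each side of that point, replace $\theta$ by its running minimum from the corresponding endpoint. This keeps the endpoints fixed. It does not increase the length in any metric of the form (5), because $\sin\theta$ is increasing.

It therefore suffices to consider paths with two monotone pieces in $\theta$. Changing the radial coefficient changes the line element by at most the change in its radial part. Applying this in both directions gives
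$$
-2\ell_-\le d-d_{\rm ch}\le2\ell_+. \tag{C2}
$$

For the area, $\mathcal A=2\pi R_0^2\int q^{-1/2}\sin\theta\,d\theta$, so
$$
2\pi R_0^2-\mathcal A\le\pi R_0^2\int_0^{\pi/2}\min\big(3\rho^{-1},16\rho^{-10/9}\big)\sin\theta\,d\theta .
$$
The first entry of the minimum gives $3\pi R_0$. The second gives at most
$$
16\pi R_0^{8/9}\int_0^{\pi/2}\cos\theta\,(\sin\theta)^{-1/9}d\theta=18\pi R_0^{8/9}.
$$
This completes the proof of Theorem 1. ∎

## Appendix D: The two examples

### 1. Comparison with the GUE

Multiplying $H_0$ by a positive constant only rescales $r$. In both examples we may therefore assume $\mathbb E\operatorname{Tr}H_0^2=N$, and this already holds in Theorem 3. Put
$$
F_0=\frac{R_0^2t}{1+t},\qquad \Gamma=F-F_0,\qquad \Theta(T)=\int_0^T\Gamma\,\frac{dt}t .
$$
We have $\mathbb E|\lambda|^2=N^2(1+t)$ and $\mathbb E\sum_i\lambda_iZ_{ii}=\mathbb E\operatorname{Tr}YZ=\sqrt t\,N^2$. Cauchy–Schwarz and (A12) give $2F+1\ge Nt/(1+t)$. Together with $0<F<R_0^2$, this yields
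$$
-\min\Big(F_0,\frac1{2(1+t)}\Big)\le\Gamma\le\frac{R_0^2}{1+t}. \tag{D1}
$$

The upper bound on $\Theta$ rests on Stieltjes's extremal property of Hermite zeros [16]. Let $\zeta_1<\dots<\zeta_N$ be the zeros of $\mathrm{He}_N$, rescaled so that $|\zeta|^2=N^2$. The Hermite differential equation shows that $v(\zeta)$ is parallel to $\zeta$. Also, $v(\zeta)\cdot\zeta=\binom N2$.

At time $T$, order the $\lambda_i$ and put
$$
\zeta^T=\sqrt{1+T}\,\zeta,\qquad u_{ij}=\frac{\lambda_{ij}}{\zeta^T_i-\zeta^T_j}>0,\qquad \psi(u)=u-1-\ln u\ge0 .
$$
Since $\mathbb E|\lambda|^2=|\zeta^T|^2$, Cauchy–Schwarz gives
$$
\mathbb E\sum_{i<j}u_{ij}=\mathbb E\,v(\zeta^T)\cdot\lambda=\binom N2\frac{\mathbb E\,\zeta^T\cdot\lambda}{|\zeta^T|^2}\le\binom N2 .
$$
Hence
$$
\mathbb E\ln|\Delta(\lambda)|\le\ln|\Delta(\zeta^T)|-\mathbb E\sum_{i<j}\psi(u_{ij}).
$$

Let $a$ be the spectrum of $A$. By (A9),
$$
\int_0^TF\,\frac{dt}t=\frac2N\Big(\mathbb E\ln|\Delta(\lambda)|-\mathbb E\ln|\Delta(a)|\Big).
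$$
For fixed $A$, the limit at $t=0$ is valid because $\Delta^2$ is a polynomial in $Y$ that does not vanish at $A$. Its logarithm is thus continuous at $A$ and integrable against Gaussians. For random $A$, average the resulting identity.

Subtracting $\int_0^TF_0\,dt/t=R_0^2\ln(1+T)$, we arrive at
$$
\Theta(T)\le D-\frac2N\,\mathbb E\sum_{i<j}\psi(u_{ij}),\qquad D:=\frac2N\,\mathbb E\ln\left|\frac{\Delta(\zeta)}{\Delta(a)}\right|. \tag{D2}
$$

Finally, for $0<\tau\le1$, let $\ell_\tau=\frac12\int_\tau^\infty\sqrt{F'/t}\,dt$ be the radial length of the region $t\ge\tau$. Concavity gives $\sqrt{F'}\le\sqrt{F_0'}+\Gamma'/(2\sqrt{F_0'})$. Integrating by parts,
$$
\ell_\tau\le\frac\pi2R_0-\frac{(1+\tau)\Gamma(\tau)}{4R_0\sqrt\tau}+\frac1{8R_0}\int_\tau^\infty\Gamma\,(t^{-1/2}-t^{1/2})\frac{dt}t .
$$
By (D1), there is no boundary term at infinity, and the range $t\ge1$ contributes at most $1$ to the integral. Therefore
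$$
\ell_\tau\le\frac\pi2R_0+\frac{R_0\sqrt\tau}4+\frac1{8R_0}\left[1+\int_\tau^1\Gamma\,(t^{-1/2}-t^{1/2})\frac{dt}t\right]. \tag{D3}
$$

### 2. Hermite zeros

Here $a=\zeta$, so $D=0$ and $-R_0^2T\le\Theta(T)\le0$. The integral in (D3) equals
$$
-\Theta(\tau)(\tau^{-1/2}-\tau^{1/2})+\frac12\int_\tau^1\Theta\,(t^{-1/2}+t^{1/2})\frac{dt}t .
$$
Let $\tau\to0$ and discard nonpositive terms. This gives
$$
\ell\le\frac\pi2R_0+\frac1{8R_0}\left[1+\frac12\int_{1/N}^{2/N}\Theta(t)\,t^{-3/2}dt\right]. \tag{D4}
$$
It remains to show that $\Theta(T)\le-c$ for $1/N\le T\le2/N$. We do this by showing that the spacings must already fluctuate at such times.

Monotonicity of $F$ and the bound $\Theta(eT)\le0$ give
$$
F(T)\le\int_T^{eT}F\,\frac{dt}t\le eTR_0^2\le e .
$$
By (A12), $\mathbb E|s+2v|^2\le7N^2$ at time $T$.

Since $|\zeta^T|^2\le2N^2$, at least $N/2$ of the points $\zeta^T_i$ lie in $[-2\sqrt N,2\sqrt N]$. At most $N/4$ of the gaps between them exceed $16/\sqrt N$. For $N\ge20$, there is thus a set $I$ of at least $N/10$ indices, no two adjacent, with $\zeta^T_{i+1}-\zeta^T_i\le16/\sqrt N$.

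With $e_i$ the coordinate vectors, define
$$
\varphi_i=\tanh(u_{i,i+1}-1),\qquad \xi=\sum_{i\in I}\varphi_i\,(e_{i+1}-e_i),\qquad P=\mathbb E\sum_{i\in I}\varphi_i^2 .
$$
Integrate by parts in the ordered chamber, on whose walls the density $\Delta^2p$ vanishes. Since $\tanh'=1-\tanh^2$ and $\mathbb E|\xi|^2=2P$,
$$
\frac{\sqrt N}8\Big(\frac N{10}-P\Big)\le\mathbb E\operatorname{div}\xi=-\mathbb E\,\xi\cdot(s+2v)\le N\sqrt{14P}.
$$
It follows that $P\ge cN$. Moreover, $\tanh^2(u-1)\le C\psi(u)$ for all $u>0$. Hence (D2) gives $\Theta(T)\le-c$.

The bracket in (D4) is now at most $1-c\sqrt N$, which proves Theorem 2. ∎

### 3. Independent semicircular levels

The unscaled zeros of $\mathrm{He}_N$ have sum of squares $N(N-1)$ and discriminant $\prod_{j=1}^Nj^j$ [16]. Thus
$$
\ln|\Delta(\zeta)|=\frac{N(N+1)}4\ln N-\frac{N^2}8+O(N).
$$
Two independent semicircle variables on $[-2,2]$ have mean logarithmic distance $-1/4$ [14], so
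$$
\mathbb E\ln|\Delta(a)|=\binom N2\Big(\frac12\ln N-\frac14\Big).
$$
Hence $D=\ln N+O(1)$. By (D1), the negative part of $\Gamma$ has integral $O(\ln N)$ with respect to $dt/t$. Since $\Theta\le D$, we conclude that
$$
\int_0^\infty|\Gamma|\,\frac{dt}t\le C\ln N. \tag{D5}
$$
Averaging the increasing function $F$ over $[t,e^\eta t]$ with respect to the same measure gives, for every $\eta>0$,
$$
F_0(t)-\frac12\le F(t)\le e^\eta F_0(t)+\frac{C\ln N}\eta. \tag{D6}
$$

*Metric components.* Let $t_N=r_N^2$, with $r_N$ as in Theorem 3. By (D6), $F/F_0\to1$ uniformly on $[t_N,4t_N]$. Since $t_N$ is bounded, we also have $(1+t)\kappa\to1$ and $\rho\to\infty$ there. Theorem 1 then gives
$$
F'=qF\kappa/t\le(1+o(1))F_0' .
$$
On the other hand, convergence at the two endpoints gives $\int F'=(1+o(1))\int F_0'$ over this interval. Hence $\int|F'-F_0'|=o\big(\int F_0'\big)$, which proves (11).

*Area.* With $\omega=\sqrt{1+t}$,
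$$
\mathcal A=\pi\int_0^\infty\sqrt{FF'/t}\,dt\le\frac\pi2\int_0^\infty\Big(\frac F{t\omega}+\omega F'\Big)dt,
$$
and equality holds for $F=F_0$. Integration by parts gives
$$
\mathcal A-2\pi R_0^2\le\frac\pi2\int_0^\infty\Gamma\,\frac{2-t}{2\omega}\,\frac{dt}t\le C\ln N .
$$
Here we used (D5) for $t\le2$ and the lower bound in (D1) for $t\ge2$.

*Distances.* By (D3) and (D5), $\ell_{1/N}\le\pi R_0/2+C\ln N$. By Cauchy–Schwarz, the radial length of an interval $[t_1,t_2]$ is at most
$$
\tfrac12\sqrt{F(t_2)\ln(t_2/t_1)}. \tag{D7}
$$
Eq. (D6) gives $F(1/N)\le C\ln N$. The interval $[N^{-20},N^{-1}]$ therefore has length $O(\ln N)$.

For smaller $t$ a crude estimate suffices. Let $g$ be the smallest gap of $A$, and let $|i\rangle$ be the $i$th eigenvector of $Y$. Weyl's inequality gives $\|(A-a_i)|i\rangle\|\le2\sqrt t\,\|Z\|$. The sine of the angle between $|i\rangle$ and its value at $t=0$ is thus at most $\min(1,2\sqrt t\,\|Z\|/g)$. Consequently
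$$
|Z_{ii}(t)^2-Z_{ii}(0)^2|\le4\|Z\|^2\big(2\sqrt t\,\|Z\|/g\big)^{1/2}.
$$
The variables $g$ and $Z$ are independent. We have $\mathbb E\|Z\|^{5/2}\le CN^{5/2}$ and $\mathbb Eg^{-1/2}\le\sum_{i<j}\mathbb E|a_i-a_j|^{-1/2}\le CN^2$. Since $\mathbb E\sum_iZ_{ii}(0)^2=N$, Eq. (A12) implies
$$
F(t)\le CN^5t^{1/4}.
$$
Summing (D7) over dyadic intervals shows that the region $t\le N^{-20}$ has length $O(1)$.

We have shown that $\ell\le\pi R_0/2+C\ln N$. By (C1), $\ell_+\le C\ln N$, and (C2) completes the proof of Theorem 3. ∎

## Appendix E: Near-minimal geometry forces a semicircle

### 1. Deterministic spectra

Suppose first that $H_0$ is deterministic. By (C1), the negative part of $q^{-1/2}-1$ tends to zero in $L^1(0,\pi/2)$. Either hypothesis of Theorem 4 therefore implies that $q\to1$ in measure. By (B3),
$$
\frac{\cot^4\theta}{N^2}\,\mathbb E{\sum}'(k_{ij}-1)^2\to0 \tag{E1}
$$
in measure as a function of $\theta$. A diagonal argument gives angles $\theta_N\to0$ along which (E1) holds and $N\sin^2\theta_N\to\infty$.

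Rescale $H_0$ so that $\theta_N$ corresponds to $t=\sin^2\theta_N=1-\kappa$, and shift a median of its spectrum to zero. Neither operation changes $\delta_N$ or the quantity in (E1). At this value of $t$, Eq. (A6) becomes $h_{ij}+1=\cot^2\theta_N\,(k_{ij}-1)$.

Let $E_i=\lambda_i/\sqrt N$ and $\sigma_i=s_i/\sqrt N$. For large $N$, Eqs. (E1) and (A12) give
$$
\sigma_i-\sigma_j=h_{ij}(E_i-E_j),\qquad \frac1{N^2}\mathbb E{\sum}'(h_{ij}+1)^2\to0,\qquad \frac1N\mathbb E\sum_i\sigma_i^2\le2. \tag{E2}
$$

If $|E_i-E_j|>L$, then either $|h_{ij}+1|>1/2$ or $|\sigma_i-\sigma_j|>L/2$. By (E2), the expected fraction of such pairs is at most $o(1)+16/L^2$. Since $t\to0$ and the GUE norm is bounded in probability [14], we have $\|H-H_0\|\to0$ in probability. The same bound therefore holds for pairs of levels of $H_0$ at distance greater than $L+1$.

The median is zero, so the empirical distributions of $H_0$ are tight. Pass to a subsequence on which they converge to a probability measure $\mu$. The empirical distributions of $H$ then converge to $\mu$ in probability.

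We identify $\mu$ through the usual loop equation. Let $\mathcal G$ be its Stieltjes transform, and let $\mathcal G_N(z)=N^{-1}\sum_i(z-E_i)^{-1}$. For nonreal $z,w$, put
$$
\xi_i=\frac{\mathcal G_N(w)}{z-E_i}-\frac{\mathcal G_N(z)}{w-E_i}.
$$
Integration by parts in the variables $E_i$ gives
$$
-\frac1N\mathbb E\,\sigma\cdot\xi=\frac1{N^2}\,\mathbb E\left[\operatorname{div}\xi+{\sum}'\frac{\xi_i-\xi_j}{E_i-E_j}\right].
$$
Since $\operatorname{div}\xi=O(N)$, the right side tends to $\mathcal G(z)\mathcal G(w)\big(\mathcal G(z)-\mathcal G(w)\big)$. The left side equals
$$
-\frac1{N^2}\,\mathbb E{\sum}'h_{ij}\,\frac{E_i-E_j}{(z-E_i)(w-E_j)} .
$$
The fraction in this sum is bounded, so (E2) lets us replace $h_{ij}$ by $-1$. The left side therefore tends to
$$
(z\mathcal G(z)-1)\mathcal G(w)-\mathcal G(z)(w\mathcal G(w)-1).
$$

Dividing by $\mathcal G(z)\mathcal G(w)$ shows that $z-\mathcal G(z)-1/\mathcal G(z)$ is a constant $E_*$. Taking $w=\bar z$ shows that $E_*$ is real. Hence
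$$
\mathcal G^2-(z-E_*)\mathcal G+1=0,
$$
and $\mu$ is the semicircle law of variance $1$ centred at $E_*$. Its distribution function is continuous, so weak convergence implies convergence in Kolmogorov distance. The argument applies to every subsequence, and therefore $\delta_N\to0$.

### 2. Random spectra

The deterministic statement holds for every sequence, so it is uniform in the following sense. For each $\varepsilon>0$ there is $\eta>0$ such that, for large $N$, every fixed nondegenerate $H_0$ with area or radius ratio at most $1+\eta$ has $\delta_N\le\varepsilon$.

For random $H_0$, let $\mathcal A(H_0)$ and $\ell(H_0)$ be the values computed with $H_0$ held fixed. Cauchy–Schwarz in (3) gives
$$
\mathcal A\ge\mathbb E\,\mathcal A(H_0),\qquad \ell\ge\mathbb E\,\ell(H_0).
$$
By Theorem 1, the corresponding ratios are at least $1-o(1)$, uniformly in $H_0$. Under either hypothesis of Theorem 4, the relevant ratio therefore tends to $1$ in probability. The uniform statement now gives $\delta_N\to0$ in probability. ∎
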